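# Surjective Monotone Substitutes for the Duality Mapping in Every Banach Space and a Characterization of Asplund Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** By James's theorem, the duality mapping of a Banach space is onto only if the space is reflexive. We prove that every real Banach space $E$ carries an everywhere defined, strictly monotone, possibly set-valued operator $G$ onto $E^*$ which satisfies the identities defining the duality mapping up to an arbitrarily small relative error. A maximal monotone operator $M$ is of type (D) if and only if $G+rM$ is onto for all $r>0$, and its resolvents are then single-valued and continuous. We also prove that $E$ is an Asplund space if and only if there is a monotone homeomorphism of $E$ onto $E^*$. In separable spaces we obtain resolvents, for small parameters, of monotone generalized equilibrium problems of Lipschitz type. Two problems of Yao on ultramaximally monotone operators are answered in the negative.

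**Keywords** duality mapping; maximal monotone operator; Asplund space; generalized projection; generalized equilibrium problem.

**MR(2020) Subject Classification** 47H05; 46B22; 46B10

## 1. Introduction

Let $E$ be a real Banach space with normalized duality mapping $J$, and let $C\subset E$ be nonempty, closed and convex. Given $f:C\times C\to\mathbb R$ and $A:C\to E^*$, we write $EP$ for the set of points $z\in C$ such that
$$f(z,y)+\langle y-z,Az\rangle\geqslant0,\quad\forall\,y\in C.\tag{1.1}$$
Following Takahashi–Zembayashi [2], Rao and Huang [1] approximated a point of $EP$ which is fixed by a closed hemi-relatively nonexpansive mapping, in a uniformly smooth and uniformly convex space. Their iteration, like most of its kind, is built from three tools: the homeomorphism $J:E\to E^*$, generalized projections, and the resolvent of (1.1). We ask in which Banach spaces such tools exist.

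For $J$ itself the limit is reflexivity. In a reflexive space, $J+M$ is onto for every maximal monotone $M$, by the theorems of Minty [3] and Rockafellar [4]. In a nonreflexive space even $J$ is not onto, by James [5]. Changing the potential does not help: a continuous convex function with surjective subdifferential exists only on a reflexive space (see [6, 7]). Resolvents based on other monotone operators were studied in reflexive spaces by Bauschke–Wang–Yao [8]. In general spaces, Gossez [9] and Marques Alves–Svaiter [10] obtained surjectivity for operators of type (D) by replacing $J$ with its $\varepsilon$-enlargement. That enlargement is not monotone, and uniqueness of solutions is lost.

Yao [11, Problems 3.21 and 3.22] asked whether the obstruction of James persists for operators without a potential. Must $E$ be reflexive if it carries an ultramaximally monotone operator which is linear and continuous, or one whose domain has nonempty interior?

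In this paper we show that the obstruction disappears in every Banach space.

- Theorem 3.1 constructs a strictly monotone substitute $G$ for $J$, with domain $E$ and range $E^*$.
- Theorem 3.2 shows that the Minty–Rockafellar theorem holds with $G$ for exactly the maximal monotone operators of type (D). In particular, every nonempty closed convex set has a single-valued continuous generalized projection.
- Theorem 3.3 shows that a monotone homeomorphism of $E$ onto $E^*$ exists exactly when $E$ is an Asplund space. This includes Haydon's Asplund space [12], which has neither a smooth nor a strictly convex equivalent norm.
- Theorem 3.4 gives a resolvent for (1.1) in every separable space, for monotone data of Lipschitz type and a small parameter.
- Theorem 3.5 settles Yao's linear problem. His other problem is settled by Theorem 3.1.

The idea is to well-order the unit ball. A functional need not attain its supremum there, but it sets successive records, and we average the vectors at which the records occur. The proof of monotonicity uses the summation operator on $\ell_1$, whose skew part is familiar from Gossez's counterexample to surjectivity [13].

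## 2. Preliminaries

We regard $E$ as a subspace of $E^{**}$ and write $B_E$ for its closed unit ball. Continuity refers to the norm topologies unless stated otherwise. An operator $M:E\to2^{E^*}$ is monotone if $\langle x-y,u-v\rangle\geqslant0$ whenever $u\in Mx$ and $v\in My$. It is strictly monotone if this inequality is strict for $x\neq y$. It is ultramaximally monotone if its graph is maximal among the monotone subsets of $E^{**}\times E^*$.

A maximal monotone operator $M$ is of type (D) if
$$\inf\{\langle y-\zeta,u-w\rangle:\ y\in E,\ u\in My\}\leqslant0,\quad\forall\,(\zeta,w)\in E^{**}\times E^*.\tag{2.1}$$
This is Simons's condition (NI), which is equivalent to the original definition of Gossez [14]. We use only (2.1). It holds for the subdifferential of every proper convex lower semicontinuous function, and for every maximal monotone operator on a reflexive space (see [9, 15]).

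The Fitzpatrick function of a maximal monotone operator $M$ is
$$F_M(x,u)=\sup\{\langle x,v\rangle+\langle y,u\rangle-\langle y,v\rangle:\ y\in E,\ v\in My\}.$$
It is convex, and $F_M(x,u)\geqslant\langle x,u\rangle$ with equality on the graph of $M$ (see [15]).

The space $E$ is an Asplund space if every continuous convex function on it is Fréchet differentiable on a dense set. This holds if and only if every separable closed subspace of $E$ has a separable dual (see [16]).

It is convenient to construct the inverse of $G$. For $0<\varepsilon<1$, we call a mapping $P:E^*\to E$ *$\varepsilon$-admissible* if

(P1) $P$ is monotone and continuous;

(P2) $\|Pu\|\leqslant\|u\|$ and $\langle Pu,u\rangle\geqslant(1-\varepsilon)\|u\|^2$ for all $u\in E^*$;

(P3) $\langle Pu_n-Pu,u_n-u\rangle\to0$ implies $Pu_n\to Pu$.

With $\varepsilon=0$, condition (P2) would say that $u\in J(Pu)$ for every $u$, and would force reflexivity.

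For a bifunction $f$ we use the following conditions, in which $x,y,z\in C$ are arbitrary:

(A1) $f(x,x)=0$;

(A2) $f(x,y)+f(y,x)\leqslant0$;

(A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\leqslant f(x,y)$;

(A4) $f(x,\cdot)$ is convex and lower semicontinuous;

(A5) $f(x,z)\leqslant f(x,y)+f(y,z)+\frac L2(\|x-y\|^2+\|y-z\|^2)$, with a constant $L\geqslant0$.

The first four are those of [1], and (A5) is the Lipschitz-type condition of Mastroeni [17].

For nonnegative $p,q\in\ell_1(\Gamma)$ we have Scheffé's identity
$$\|p-q\|_1=\|p\|_1-\|q\|_1+2\sum_\gamma(q_\gamma-p_\gamma)^+.\tag{2.2}$$
If $q$ is fixed and $p\to q$ coordinatewise, even along a net, then the last sum tends to $0$.

**Lemma 2.1** *Let $\Gamma$ be a well-ordered set. For $a\in\ell_\infty(\Gamma)$ and $I\subset\Gamma$, put*
$$s(a,I)=\sup(\{0\}\cup\{a_\gamma:\gamma\in I\}),\qquad m_\gamma(a)=s(a,\{\beta\leqslant\gamma\})-s(a,\{\beta<\gamma\}).$$
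*Then the following hold:*

(1) *$m_\gamma(a)\geqslant0$, and $\sum_{\gamma\in I}m_\gamma(a)=s(a,I)$ for every initial segment $I$, including $I=\Gamma$;*

(2) *$a_\gamma\leqslant\sum_{\beta\leqslant\gamma}m_\beta(a)$, with equality if $m_\gamma(a)>0$;*

(3) *if $d=m(a)-m(b)$, then*
$$[a,b]:=\sum_\gamma d_\gamma(a_\gamma-b_\gamma)\geqslant\frac12\Big(\sum_\gamma d_\gamma\Big)^2+\frac12\sum_\gamma d_\gamma^2;$$

(4) *$\|m(a^n)-m(a)\|_1\to0$ if either $\|a^n-a\|_\infty\to0$ or $[a^n,a]\to0$.*

**Proof** Nonnegativity is clear. Suppose that the formula in (1) holds for the segments $\{\beta\leqslant\gamma\}$ with $\gamma$ in an initial segment $I$. Taking suprema shows that it holds for $I$. If $I=\{\beta<\gamma_0\}$, then adding $m_{\gamma_0}(a)$ gives it for $\{\beta\leqslant\gamma_0\}$. Thus (1) follows by transfinite induction.

The sum in (2) equals $\max\{a_\gamma,s(a,\{\beta<\gamma\})\}$, which proves (2).

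Next, put $\sigma_\gamma=\sum_{\beta\leqslant\gamma}m_\beta(a)$ and $\tau_\gamma=\sum_{\beta\leqslant\gamma}m_\beta(b)$. By (2),
$$d_\gamma(a_\gamma-\sigma_\gamma)=m_\gamma(b)(\sigma_\gamma-a_\gamma)\geqslant0,\qquad d_\gamma(\tau_\gamma-b_\gamma)=m_\gamma(a)(\tau_\gamma-b_\gamma)\geqslant0.$$
Since $d\in\ell_1(\Gamma)$, we obtain
$$[a,b]\geqslant\sum_\gamma d_\gamma(\sigma_\gamma-\tau_\gamma)=\sum_{\beta\leqslant\gamma}d_\beta d_\gamma=\frac12\Big(\sum_\gamma d_\gamma\Big)^2+\frac12\sum_\gamma d_\gamma^2.$$

Finally, under either hypothesis of (4), $m(a^n)\to m(a)$ coordinatewise and $\|m(a^n)\|_1\to\|m(a)\|_1$. In the first case this holds because each $s(\cdot,I)$ is $1$-Lipschitz, and in the second case it follows from (3). Now apply (2.2). □

**Lemma 2.2** *Let $P:E^*\to E$ be monotone and continuous, and let $(\zeta,w)\in E^{**}\times E^*$. If $\langle Pv-\zeta,v-w\rangle\geqslant0$ for all $v\in E^*$, then $\zeta=Pw$. Hence $P^{-1}$ is ultramaximally monotone.*

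**Proof** Take $v=w+te$ with $e\in E^*$, divide by $t>0$ and let $t\to0$. This gives $\langle Pw-\zeta,e\rangle\geqslant0$ for every $e$. □

The next proof adapts the duality argument of Simons–Zălinescu [18]. See [10, 11] for related results in nonreflexive spaces.

**Lemma 2.3** *Let $P:E^*\to E$ be monotone and continuous, and let $M$ be maximal monotone of type (D). Assume that either*

(a) *$P$ satisfies (P2), or*

(b) *$P$ is a homeomorphism onto $E$ and the domain of $M$ is bounded.*

*Then there exists $w\in E^*$ with $-w\in M(Pw)$.*

**Proof** Put $G=P^{-1}$, which is maximal monotone by Lemma 2.2. Define a convex function on $E\times E^*$ by
$$p(d,e)=\inf\{F_M(x,e-v)+F_G(x+d,v):\ x\in E,\ v\in E^*\}.$$
Both Fitzpatrick functions dominate the pairing, so $p(0,0)\geqslant0$.

We claim that $p$ is bounded above near $(0,0)$. Fix $u_0\in Mx_0$. In case (a) we have $F_G(x,v)\leqslant(\|x\|+\|v\|)^2/(4(1-\varepsilon))$, so it suffices to take $x=x_0$ and $v=e-u_0$. In case (b), monotonicity gives
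$$F_M(x_0,u)\leqslant\sup\{\langle x_0-y,u_0\rangle+\langle y,u\rangle:\ My\neq\emptyset\},$$
which is bounded above for bounded $u$. So it suffices to take $x=x_0$ and $v=G(x_0+d)$, and to use the continuity of $G$.

It follows that $p$ has a subgradient $(w,\zeta)\in E^*\times E^{**}$ at $(0,0)$. Hence $p(d,e)\geqslant\langle d,w\rangle+\langle\zeta,e\rangle$ for all $(d,e)$. For $u\in Mx$ and $v\in E^*$ we also have $p(Pv-x,u+v)\leqslant\langle x,u\rangle+\langle Pv,v\rangle$. Combining these inequalities gives
$$\langle x-\zeta,u+w\rangle+\langle Pv-\zeta,v-w\rangle\geqslant0.\tag{2.3}$$
By (2.1), the infimum of the first term over the graph of $M$ is at most $0$. So the second term is nonnegative for all $v$, and Lemma 2.2 gives $\zeta=Pw\in E$. Taking $v=w$ in (2.3) and using the maximality of $M$, we get $-w\in M(Pw)$. □

For a weak\* compact convex set $K\subset E^*$, let $h_K(x)=\max_{u\in K}\langle x,u\rangle$. Separating $u$ from the weak\* compact convex sets $K+tB_{E^*}$ gives
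$$\operatorname{dist}(u,K)=\sup_{x\in B_E}\big(\langle x,u\rangle-h_K(x)\big).\tag{2.4}$$

**Lemma 2.4** *Let $\theta$ be an ordinal, and let $(K_\alpha)_{\alpha\leqslant\theta}$ be a decreasing family of weak\* compact convex subsets of $E^*$ containing $0$. Then there is a monotone continuous mapping $Q:E^*\to E$ with $\|Qu\|\leqslant\|u\|$ such that $\langle Qu_n-Qu,u_n-u\rangle\to0$ implies*
$$\operatorname{dist}(u_n,K_\alpha)\to\operatorname{dist}(u,K_\alpha),\quad\forall\,\alpha\leqslant\theta.$$

**Proof** Well-order $B_E$, and order $\Gamma=[0,\theta]\times B_E$ lexicographically, comparing first coordinates first. Put
$$a_{(\alpha,x)}(u)=\langle x,u\rangle-h_{K_\alpha}(x),\qquad Qu=\sum_{(\alpha,x)\in\Gamma}m_{(\alpha,x)}(a(u))\,x.$$
Since $h_{K_\alpha}\geqslant0$, the coefficients have sum at most $\|u\|$. Thus the series converges in $E$ and $\|Qu\|\leqslant\|u\|$. Moreover,
$$\langle Qu-Qv,u-v\rangle=[a(u),a(v)],$$
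so $Q$ is monotone and continuous by Lemma 2.1. By Lemma 2.1(1) and (2.4), the sum of the coefficients over $[0,\alpha]\times B_E$ equals $\operatorname{dist}(u,K_\alpha)$. The last assertion now follows from Lemma 2.1(4). □

**Lemma 2.5** ([19]) *If $D\subset E$ is nonempty, compact and convex, and $f:D\times D\to\mathbb R$ satisfies (A1)–(A4), then there exists $z\in D$ with $f(z,y)\geqslant0$ for all $y\in D$.*

## 3. The main results

**Theorem 3.1** *Let $E$ be any real Banach space and $0<\varepsilon<1$. Then there exists an $\varepsilon$-admissible mapping $P:E^*\to E$. For every such $P$, the operator $G=P^{-1}$ is strictly monotone and ultramaximally monotone, has domain $E$ and range $E^*$, and satisfies*
$$(1-\varepsilon)\|u\|\leqslant\|x\|\leqslant\|u\|,\qquad\langle x,u\rangle\geqslant(1-\varepsilon)\|u\|^2,\quad\forall\,x\in E,\ u\in Gx.\tag{3.1}$$

**Proof** Let $(x_\gamma)_{\gamma\in\Gamma}$ be a dense family in $B_E$, indexed by a well-ordered set. For $u\in E^*$ put
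$$a_\gamma(u)=\langle x_\gamma,u\rangle-(1-\varepsilon)\|u\|,\qquad\mu(u)=\frac1\varepsilon\,m(a(u)),\qquad P_0u=\sum_\gamma\mu_\gamma(u)x_\gamma.\tag{3.2}$$
Since $\sup_\gamma a_\gamma(u)=\varepsilon\|u\|$, Lemma 2.1(1) gives $\|\mu(u)\|_1=\|u\|$. Hence $P_0u\in E$ and $\|P_0u\|\leqslant\|u\|$. By Lemma 2.1(4), $P_0$ is continuous. By Lemma 2.1(3),
$$\begin{aligned}\langle P_0u-P_0v,u-v\rangle&=\frac1\varepsilon[a(u),a(v)]+(1-\varepsilon)(\|u\|-\|v\|)^2\\&\geqslant\Big(1-\frac\varepsilon2\Big)(\|u\|-\|v\|)^2+\frac\varepsilon2\|\mu(u)-\mu(v)\|_2^2.\end{aligned}\tag{3.3}$$
Thus $P_0$ is monotone. Taking $v=0$ gives (P2) with $\varepsilon/2$ in place of $\varepsilon$. The first line of (3.3) and Lemma 2.1(4) give (P3). So $P_0$ is $(\varepsilon/2)$-admissible, and in particular $\varepsilon$-admissible.

Now let $P$ be any $\varepsilon$-admissible mapping. The range of $G$ is $E^*$ by definition, and (3.1) follows from (P2). Strict monotonicity is (P3) for constant sequences, and ultramaximality is Lemma 2.2.

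Finally, fix $x\in E$. Apply Lemma 2.3(a) to the operator with graph $\{x\}\times E^*$, which is the subdifferential of the indicator function of $\{x\}$. This gives $w$ with $Pw=x$, so $Gx\neq\emptyset$. □

We shall also use the following consequence of the proof. If $Q:E^*\to E$ satisfies (P1), (P3) and $\|Qu\|\leqslant\|u\|$, then
$$P=\lambda P_0+(1-\lambda)Q,\qquad\lambda=1-\varepsilon/2,\tag{3.4}$$
is $\varepsilon$-admissible. Here (P2) holds because $\langle Qu,u\rangle\geqslant0$ and $\lambda^2\geqslant1-\varepsilon$. Condition (P3) passes to the sum because both summands are monotone.

**Theorem 3.2** *Let $E$ be any real Banach space, $P$ an $\varepsilon$-admissible mapping and $G=P^{-1}$. A maximal monotone operator $M:E\to2^{E^*}$ is of type (D) if and only if $G+rM$ is onto $E^*$ for every $r>0$. In this case $(G+rM)^{-1}:E^*\to E$ is single-valued and continuous.*

**Proof** First, let $M$ be of type (D), and fix $u\in E^*$ and $r>0$. Then $rM-u$ is also maximal monotone of type (D). Lemma 2.3(a) gives $w$ with $u\in w+rM(Pw)$. Thus $G+rM$ is onto.

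Next, let $u_n\to u$, and suppose that
$$z_n=Pw_n,\quad u_n\in w_n+rMz_n,\qquad z=Pw,\quad u\in w+rMz.$$
By monotonicity,
$$0\leqslant\langle z_n-z,w_n-w\rangle\leqslant\langle z_n-z,u_n-u\rangle.\tag{3.5}$$
By (P2), the middle term is at least $(1-\varepsilon)\|w_n\|^2-2\|w\|\|w_n\|$, and the last term is at most $(\|w_n\|+\|w\|)\|u_n-u\|$. Hence $\{w_n\}$ is bounded, and the last term tends to $0$. Now (P3) gives $z_n\to z$. This proves both uniqueness, on taking $u_n=u$, and continuity.

Finally, suppose that $G+rM$ is onto for all $r>0$ but (2.1) fails. Then there are $(\zeta,w)$ and $\eta>0$ such that $\langle y-\zeta,u-w\rangle\geqslant\eta$ whenever $u\in My$. For each $r$, write $rw=v+ru$ with $u\in M(Pv)$. Then
$$r\eta\leqslant\langle\zeta-Pv,v\rangle\leqslant\|\zeta\|\|v\|-(1-\varepsilon)\|v\|^2\leqslant\frac{\|\zeta\|^2}{4(1-\varepsilon)},$$
which is impossible for large $r$. □

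**Remark** Take for $M$ the normal cone operator of a nonempty closed convex set $C$. Then for each $u\in E^*$ there is exactly one $z\in C$ for which some $v\in Gz$ satisfies
$$\langle y-z,v-u\rangle\geqslant0,\quad\forall\,y\in C,$$
and $z$ depends continuously on $u$. With $J$ in place of $G$ and $u=Jx$, this is the variational inequality which characterizes the generalized projection $\Pi_Cx$ used in [1].

**Theorem 3.3** *For a real Banach space $E$, the following are equivalent:*

(1) *$E$ is an Asplund space;*

(2) *for every $\varepsilon\in(0,1)$, some $\varepsilon$-admissible mapping $P$ is a homeomorphism of $E^*$ onto $E$;*

(3) *there is a monotone homeomorphism of $E$ onto $E^*$.*

*Moreover, let $G=P^{-1}$ with $P$ as in (2), and let $M$ be maximal monotone of type (D). Then $(x,u)\mapsto Gx+u$ is a homeomorphism of the graph of $M$ onto $E^*$.*

**Proof** We first prove that (1) implies (2). We use transfinite slicing of dual balls, a standard device in renorming theory.

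Let $K\subset E^*$ be weak\* compact and convex, with $0\in K\neq\{0\}$. The set $\{h_K>0\}$ is open and nonempty, so it contains a point $x$ at which $h_K$ is Fréchet differentiable. For $0<t<h_K(x)$, the slice
$$S=\{u\in K:\langle x,u\rangle>h_K(x)-t\}$$
is nonempty and does not contain $0$. For $u,v\in S$ and $y\in E$ we have
$$\langle y,u-v\rangle\leqslant h_K(x+y)+h_K(x-y)-2h_K(x)+2t.$$
Hence $\operatorname{diam}S\to0$ as $t\to0$. The set $K\setminus S$ is again weak\* compact and convex, and it contains $0$.

Fix $k\in\mathbb N$ and let $K_0=kB_{E^*}$. As long as $K_\alpha\neq\{0\}$, remove such a slice $S_\alpha$ of diameter at most $1/k$ to obtain $K_{\alpha+1}$. At limit ordinals take intersections. The sets decrease strictly, so $K_\theta=\{0\}$ for some $\theta$. Let $Q_k$ be the mapping given by Lemma 2.4 for this family.

We claim that, for $\|u\|\leqslant k$,
$$\langle Q_ku_n-Q_ku,u_n-u\rangle\to0\quad\Longrightarrow\quad\limsup_{n\to\infty}\|u_n-u\|\leqslant1/k.\tag{3.6}$$
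If $u=0$, then $\|u_n\|=\operatorname{dist}(u_n,K_\theta)\to0$. If $u\neq0$, the first set of the family which misses $u$ has a successor index, so $u\in S_\alpha$ for some $\alpha$. Then
$$\operatorname{dist}(u_n,K_\alpha)\to0,\qquad\operatorname{dist}(u_n,K_{\alpha+1})\to\operatorname{dist}(u,K_{\alpha+1})>0.$$
Choose $v_n\in K_\alpha$ with $\|u_n-v_n\|\to0$. For large $n$ we have $v_n\notin K_{\alpha+1}$, so $v_n\in S_\alpha$ and $\|v_n-u\|\leqslant1/k$. This proves (3.6).

Put $Q=\sum_{k\geqslant1}2^{-k}Q_k$. The series converges uniformly on bounded sets, so $Q$ is monotone and continuous, and $\|Qu\|\leqslant\|u\|$. Since every $Q_k$ is monotone, (3.6) gives
$$\langle Qu_n-Qu,u_n-u\rangle\to0\quad\Longrightarrow\quad u_n\to u.\tag{3.7}$$
In particular, $Q$ satisfies (P3).

The mapping $P$ in (3.4) is therefore $\varepsilon$-admissible, and it inherits property (3.7). It is injective by (3.7) and onto by Theorem 3.1. If $Pu_n\to Pu$, then $\{u_n\}$ is bounded by (3.1). So $\langle Pu_n-Pu,u_n-u\rangle\to0$, and $u_n\to u$. This proves (2), and (2) clearly implies (3).

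Next we prove that (3) implies (1). Let $G:E\to E^*$ be a monotone homeomorphism. After subtracting a constant, we may assume that $G0=0$. Let $Y$ be a separable closed subspace of $E$, and let $Z\subset Y^*$ be the closed linear span of $\{(Gy)|_Y:y\in Y\}$. Since $G$ is continuous, $Z$ is separable.

We claim that its annihilator $Z^\perp\subset Y^{**}$ lies in $Y$. Suppose that $\zeta\in Z^\perp\setminus Y$. The open sets $\{y\in Y:\langle y-\zeta,u\rangle\neq0\}$, $u\in B_{Y^*}$, cover $Y$. Choose a countable subcover, given by $u_1,u_2,\dots$. Put $D=\|\zeta\|B_Y$ and
$$\psi(y)=\sum_{n\geqslant1}2^{-n}|\langle y-\zeta,u_n\rangle|\quad(y\in D),\qquad\psi(y)=+\infty\quad(y\in E\setminus D).$$
This function is proper, convex, lower semicontinuous and strictly positive. Lemma 2.3(b), applied to $G^{-1}$ and $\partial\psi$, gives $y_0\in D$ such that
$$\psi(y)+\langle y,Gy_0\rangle\geqslant\psi(y_0)+\langle y_0,Gy_0\rangle\geqslant\psi(y_0)>0,\quad\forall\,y\in D.$$
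By Goldstine's theorem, some net in $D$ converges weak\* to $\zeta$. Along this net the left side tends to $0$, because $\zeta\in Z^\perp$. This contradiction proves the claim.

Thus $(Y^*/Z)^*=Z^\perp$ is separable. Hence $Y^*/Z$ is separable, and so is $Y^*$. Therefore $E$ is an Asplund space.

Finally, by Theorem 3.2, the continuous map $(x,u)\mapsto Gx+u$ has the continuous inverse $w\mapsto(z,w-Gz)$, where $z=(G+M)^{-1}w$. □

We now return to (1.1). A Lipschitz monotone operator need not be of type (D) [13], so Theorem 3.2 does not cover the next result. It applies to every $\alpha$-inverse-strongly monotone $A$, with $\kappa=1/\alpha$.

**Theorem 3.4** *Let $E$ be a separable real Banach space and $0<\varepsilon<1$. There is an $\varepsilon$-admissible bijection $P:E^*\to E$ whose inverse $G$ has the following property.*

*Let $C\subset E$ be nonempty, closed and convex, let $f$ satisfy (A1)–(A5), and let $A:C\to E^*$ be monotone and $\kappa$-Lipschitz. Let $r>0$ satisfy $8r(L+\kappa)\leqslant\varepsilon$. Then for every $x\in E$ there is exactly one point $z=T_rx\in C$ such that*
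$$f(z,y)+\langle y-z,Az\rangle+\frac1r\langle y-z,Gz-Gx\rangle\geqslant0,\quad\forall\,y\in C.\tag{3.8}$$
*The fixed point set of $T_r$ is $EP$, and for all $x,x'\in E$,*
$$\langle T_rx-T_rx',GT_rx-GT_rx'\rangle\leqslant\langle T_rx-T_rx',Gx-Gx'\rangle.\tag{3.9}$$

**Proof** Take $\Gamma=\mathbb N$ in (3.2), and put $Qu=\sum_{n\geqslant1}2^{-n}\langle x_n,u\rangle x_n$. This operator is linear, has norm at most $1$, and is weak\*-to-norm continuous on bounded sets. Also,
$$\langle Qu,u\rangle=\sum_n2^{-n}\langle x_n,u\rangle^2\geqslant\|Qu\|^2,$$
and the sum is positive for $u\neq0$. Hence the mapping $P$ in (3.4) is $\varepsilon$-admissible and injective. By Theorem 3.1 it is a bijection.

Its inverse $G$ is bounded on bounded sets. If a bounded net $z_i$ converges in norm to $z$, then Lemma 2.2 shows that every weak\* cluster point of $Gz_i$ equals $Gz$. Thus $G$ is norm-to-weak\* continuous.

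As in [1], put $g(z,y)=f(z,y)+\langle y-z,Az\rangle$. Then $g$ satisfies (A1)–(A4). It also satisfies (A5) with $L'=L+\kappa$, because
$$\langle z-x,Ax\rangle-\langle y-x,Ax\rangle-\langle z-y,Ay\rangle=\langle z-y,Ax-Ay\rangle\quad(x,y,z\in C).$$

Now fix $x\in E$ and $y_0\in C$, and put $u=Gx$. We first solve finite-dimensional problems. For each finite set $H\subset C$ containing $y_0$, apply Lemma 2.5 on $\operatorname{conv}H$ to the bifunction $rg(z,y)+\langle y-z,Gz-u\rangle$. Using (A2) for $g$, we obtain $z_H\in\operatorname{conv}H$ such that, with $v_H=Gz_H$,
$$rg(y,z_H)\leqslant\langle y-z_H,v_H-u\rangle,\quad\forall\,y\in\operatorname{conv}H.\tag{3.10}$$

The function $g(y_0,\cdot)$ has a continuous affine minorant. So (3.10) with $y=y_0$, together with (P2), shows that $v_H$, $z_H$ and $g(y_0,z_H)$ are bounded. For any two such sets $F$ and $H$, condition (A5) for the points $y_0,z_F,z_H$ gives a uniform lower bound for $g(z_F,z_H)$. Condition (A2) then gives a uniform upper bound.

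Choose an ultrafilter on these finite sets which contains $\{H:H\supset F\}$ for every $F$. All limits over $F,H,I$ below are taken along it. Write $\mu^H=\mu(v_H)$. Let $v$ be the weak\* limit of $v_H$, let $\nu$ be the coordinatewise limit of $\mu^H$, and put
$$\rho=\lim_H\|v_H\|,\qquad\sigma_n=\sum_{j\leqslant n}\nu_j,\qquad\sigma=\|\nu\|_1,\qquad\delta=\rho-\sigma\geqslant0.$$
By (2.2), $\lim_H\|\mu^H-\nu\|_1=\delta$. Hence the point $z=\lambda\sum_n\nu_nx_n+(1-\lambda)Qv$ satisfies
$$\lim_H\|z_H-z\|\leqslant\lambda\delta.\tag{3.11}$$

Next we show that $\delta=0$. By Lemma 2.1(2),
$$\langle x_n,v_H\rangle\leqslant\varepsilon\sum_{j\leqslant n}\mu_j^H+(1-\varepsilon)\|v_H\|.$$
Multiply by $\mu^F_n$, sum over $n$ and take the limit in $H$. This gives
$$\lim_H\langle P_0v_F,v_H\rangle\leqslant\varepsilon\sum_n\mu_n^F\sigma_n+(1-\varepsilon)\rho\|v_F\|.$$
Since $\sigma-\sigma_n\to0$, we have
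$$\lim_F\sum_n\mu_n^F\sigma_n=\sigma\rho-\sum_n\nu_n(\sigma-\sigma_n)=\sigma\delta+\frac12\big(\sigma^2+\|\nu\|_2^2\big).$$
On the other hand, (3.3) applied to $v_H$ and $0$ gives
$$\lim_H\langle P_0v_H,v_H\rangle\geqslant\Big(1-\frac\varepsilon2\Big)\rho^2+\frac\varepsilon2\|\nu\|_2^2.$$
Subtracting and using $\rho=\sigma+\delta$, we obtain
$$\lim_F\lim_H\langle P_0v_F-P_0v_H,v_H\rangle\leqslant-\varepsilon\delta^2/2.$$

The corresponding iterated limits of $\langle Qv_F-Qv_H,v_H\rangle$ and $\langle z_F-z_H,u\rangle$ are zero. Put $c=\lim_F\lim_Hg(z_F,z_H)$, which is finite. Then (3.10) with $y=z_F$ yields
$$rc\leqslant-\lambda\varepsilon\delta^2/2.\tag{3.12}$$
Now apply (A5) to $z_F,z_H,z_I$ and take $\lim_F\lim_H\lim_I$. By (3.11) we get $c\leqslant2c+4L'\lambda^2\delta^2$, and hence
$$rc\geqslant-4rL'\lambda^2\delta^2\geqslant-\lambda^2\varepsilon\delta^2/2.$$
Since $0<\lambda<1$, comparison with (3.12) gives $\delta=0$.

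Thus $z_H\to z$ in norm, so $z\in C$ and $v=Gz$. By (3.10) and (A4), we have $rg(y,z)\leqslant\langle y-z,v-u\rangle$ for all $y\in C$. For $y_t=ty+(1-t)z$ with $0<t<1$, it follows that
$$0=rg(y_t,y_t)\leqslant trg(y_t,y)+(1-t)t\langle y-z,v-u\rangle.$$
Dividing by $t$ and using (A3), we obtain (3.8).

Finally, let $z$ and $z'$ solve (3.8) for $x$ and $x'$. Test each inequality with the other solution and add. By (A2) for $g$ this gives (3.9). For $x=x'$ it gives $z=z'$, since $G$ is strictly monotone. When $z=x$, (3.8) reduces to (1.1), so the fixed point set of $T_r$ is $EP$. □

**Remark** Some bound on $r$ is necessary. Let $C$ be the set of probability vectors in $\ell_1$, let $A=0$, and take the Gossez form $f(z,y)=\sum_{i,j}\operatorname{sgn}(i-j)z_iy_j$. It satisfies (A1)–(A5) with $L=1$. For every $z\in C$ we have $f(z,e_j)\to-1$ along the unit vectors $e_j$. Since $\|Gz\|\leqslant1/(1-\varepsilon)$, problem (3.8) has no solution for $x=0$ and $r>2/(1-\varepsilon)$.

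For Yao's linear problem we use a self-dual interpolation space of Pisier and Xu [20]. What we add is the observation that its natural isomorphism onto the dual is monotone.

**Theorem 3.5** *There exist a nonreflexive Banach space $E$ and a monotone linear isomorphism $T$ of $E$ onto $E^*$. In particular, $T$ is continuous and ultramaximally monotone.*

**Proof** Let $X$ be the space of all $x\in c_0$ with finite norm $\sum_n|x_n-x_{n+1}|$, and let $E=(X,c_0)_{1/2,2}$ be the real interpolation space. The vectors $e_1+\cdots+e_n$ are bounded in $X$, hence in $E$. They have no weakly convergent subsequence in $c_0$, so $E$ is not reflexive.

Under the coordinate pairing, $X^*$ is the space $bs$ of sequences with bounded partial sums. The closure of $c_0^*=\ell_1$ in $bs$ is the space $cs$ of sequences with convergent series. We use the following facts from [21, Theorems 3.4.1, 3.4.2 and 3.7.1]:

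- The space $(X_0,X_1)_{1/2,2}$ is symmetric in $X_0$ and $X_1$, and contains $X_0\cap X_1$ densely.
- It is unchanged when each $X_i$ is replaced by the closure of $X_0\cap X_1$ in $X_i$.
- Its dual is $(X_0^*,X_1^*)_{1/2,2}$ if $X_0\cap X_1$ is dense in both spaces.

Since $X$ is dense in $c_0$, they give $E^*=(\ell_1,cs)_{1/2,2}$, with equivalent norms.

The map $Tx=(x_n-x_{n+1})_n$ is an isomorphism of $X$ onto $\ell_1$ and of $c_0$ onto $cs$. In both cases the inverse is $y\mapsto(\sum_{j\geqslant n}y_j)_n$. By interpolation, $T$ is an isomorphism of $E$ onto $E^*$. For $x\in X$,
$$\langle x,Tx\rangle=\sum_nx_n(x_n-x_{n+1})=\frac12x_1^2+\frac12\sum_n(x_n-x_{n+1})^2\geqslant0.$$
By density, $T$ is monotone on $E$. Lemma 2.2, applied to $T^{-1}$, shows that it is ultramaximally monotone. □

**Remark** Theorems 3.1–3.4 concern the existence of the mappings from which the iteration of [1] is built. They do not assert that this iteration converges in nonreflexive spaces. There $G$ is not a subdifferential, so the Lyapunov functional $\phi$ of [1] has no direct counterpart.

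## References

[1] RAO Ruofeng, HUANG Jialin. *Strong convergence by the shrinking projection method for a generalized equilibrium problems and hemi-relatively nonexpansive mappings* [J]. J. Math. Res. Exposition, 2010, **30**(6): 1099–1107.

[2] TAKAHASHI W, ZEMBAYASHI K. *Strong convergence theorem by a new hybrid method for equilibrium problems and relatively nonexpansive mappings* [J]. Fixed Point Theory Appl., 2008, 1–11.

[3] MINTY G J. *Monotone (nonlinear) operators in Hilbert space* [J]. Duke Math. J., 1962, **29**: 341–346.

[4] ROCKAFELLAR R T. *On the maximality of sums of nonlinear monotone operators* [J]. Trans. Amer. Math. Soc., 1970, **149**: 75–88.

[5] JAMES R C. *Characterizations of reflexivity* [J]. Studia Math., 1964, **23**: 205–216.

[6] ORIHUELA J, RUIZ GALÁN M. *A coercive James's weak compactness theorem and nonlinear variational problems* [J]. Nonlinear Anal., 2012, **75**: 598–611.

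[7] SAINT RAYMOND J. *Weak compactness and variational characterization of the convexity* [J]. Mediterr. J. Math., 2013, **10**: 927–940.

[8] BAUSCHKE H H, WANG Xianfu, YAO Liangjin. *General resolvents for monotone operators: characterization and extension*. arXiv:0810.3905, 2008.

[9] GOSSEZ J P. *Opérateurs monotones non linéaires dans les espaces de Banach non réflexifs* [J]. J. Math. Anal. Appl., 1971, **34**: 371–395.

[10] MARQUES ALVES M, SVAITER B F. *On the surjectivity properties of perturbations of maximal monotone operators in non-reflexive Banach spaces* [J]. J. Convex Anal., 2011, **18**: 209–226.

[11] YAO Liangjin. *Characterizations of ultramaximally monotone operators*. arXiv:1401.7428, 2014.

[12] HAYDON R. *A counterexample to several questions about scattered compact spaces* [J]. Bull. London Math. Soc., 1990, **22**: 261–268.

[13] GOSSEZ J P. *On the range of a coercive maximal monotone operator in a nonreflexive Banach space* [J]. Proc. Amer. Math. Soc., 1972, **35**: 88–92.

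[14] MARQUES ALVES M, SVAITER B F. *On Gossez type (D) maximal monotone operators* [J]. J. Convex Anal., 2010, **17**: 1077–1088.

[15] SIMONS S. *From Hahn–Banach to Monotonicity* [M]. Lecture Notes in Math. 1693, Springer, 2008.

[16] PHELPS R R. *Convex Functions, Monotone Operators and Differentiability* [M]. 2nd ed., Lecture Notes in Math. 1364, Springer, 1993.

[17] MASTROENI G. *On auxiliary principle for equilibrium problems* [C]. In: Equilibrium Problems and Variational Models, Kluwer, 2003, 289–298.

[18] SIMONS S, ZĂLINESCU C. *A new proof for Rockafellar's characterization of maximal monotone operators* [J]. Proc. Amer. Math. Soc., 2004, **132**: 2969–2972.

[19] BLUM E, OETTLI W. *From optimization and variational inequalities to equilibrium problems* [J]. Math. Student, 1994, **63**: 123–145.

[20] PISIER G, XU Quanhua. *Random series in the real interpolation spaces between the spaces $v_p$* [C]. In: Lecture Notes in Math. 1267, Springer, 1987, 185–209.

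[21] BERGH J, LÖFSTRÖM J. *Interpolation Spaces: An Introduction* [M]. Springer, 1976.
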